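# Fisher Efficient Inference of Intractable Models on Unknown Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discriminative Likelihood Estimator (DLE) of Liu, Kanamori, Jitkrittum and Chen fits a density model without its normalization term. They showed that it attains the Cramér–Rao bound when the score lies in the span of the chosen Stein features and the density is positive on all of $\mathbb R^d$. We remove both conditions. With features built from the data, DLE is efficient even when the model is truncated to an *unknown* open set: it matches, to first order, the maximum likelihood estimator that is given the set and the normalization term. This covers all convex, semialgebraic and bounded Hölder domains, in every dimension. We also find where efficiency ends. Let $h_S(t)$ be the volume of the part of the complement of the support $S$ that is hidden at sampling density $t$. An estimator that is efficient for all supports with $h_S(t)=O(\eta(t))$ exists if and only if $\eta(t)=o(t^{-1/2})$. Beyond this threshold, efficiency up to any fixed tolerance remains possible on every open support whose boundary has volume zero.

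## 1 Introduction

Maximum likelihood is the benchmark for parametric density estimation, since in a regular model its asymptotic variance is the inverse Fisher information. Its weakness is the normalization term. For many models this integral is too expensive. When observations are recorded only inside a region that the analyst does not know, the model does not even determine it.

Score matching [2] and Stein estimators [3] avoid the integral through integration by parts, usually at a cost in variance. Liu et al. [1] proved that their estimator, DLE, pays no such cost if its Stein features span the score. Their theorem leaves two obstacles. Such features are seldom available, and [1] lists their systematic choice as future work. Also, Stein's identity generally fails when the support has a boundary. Later work treats these obstacles separately: there are efficient estimators for sufficiently smooth densities [4], and consistent estimators for truncated ones [8, 10, 13, 14].

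We ask whether the Cramér–Rao bound can be attained when neither the normalization term nor the support is known. Our answer has three parts.

- DLE with data-driven Stein features attains the bound of the model with known support. It needs no span condition, no differentiability in $x$, and no connectedness of the support (Theorem 1).
- The geometric condition in that theorem is sharp, for every model and among all estimators (Theorem 2). For example, if the support is a cube with cubic holes, the $i$-th largest of volume $O(i^{-\beta})$, then efficiency is possible exactly when $\beta>2$.
- If any fixed tolerance is allowed, it suffices that the boundary has volume zero (Theorem 3).

## 2 Background

### 2.1 Problem: Model Inference with an Unknown Support

Let $\bar p_\theta(x)>0$ be a known function of $x\in\mathbb R^d$ and $\theta\in\Theta\subset\mathbb R^k$. We observe i.i.d. points $X_1,\dots,X_n$ from the distribution $Q$ with density
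$$q(x)=\frac{\bar p_{\theta^*}(x)\,1_S(x)}{Z},\qquad Z=\int_S\bar p_{\theta^*}<\infty .$$
Both $\theta^*$ and the nonempty open set $S$ are unknown. The setting of [1] is $S=\mathbb R^d$.

Write $Qf$ and $P_nf$ for population and sample means, and put
$$s=\nabla_\theta\log\bar p_{\theta^*}-Q\nabla_\theta\log\bar p_{\theta^*},\qquad I=Q[ss^\top].$$
These are the score and Fisher information when $S$ is known. We call an estimator $\hat\theta$ **efficient** at $(\theta^*,S)$ if
$$R_n:=\sqrt n(\hat\theta-\theta^*)-I^{-1}\sqrt n\,P_ns\ \to\ 0\quad\text{in probability}.\tag{1}$$
This implies $\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,I^{-1})$. In a model that is differentiable in quadratic mean with score $s$, (1) is equivalent to being regular with this limit [24, Lemma 8.14].

### 2.2 Discriminative Likelihood Estimation

Given a Stein operator $T_\theta$ and a vector $f$ of test functions, DLE solves
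$$\min_\theta\max_\delta\ P_n\log(1+\delta^\top T_\theta f).$$
The main theorem of [1] assumes Stein's identity and uniform conditions on the Hessian of this objective. It gives asymptotic variance $J^{-1}$, where $J=Q[(\Pi s)(\Pi s)^\top]$ and $\Pi$ is the $L^2(Q)$ projection onto the span of the features. Hence the bound is attained exactly when $\Pi s=s$.

**Example 1.** For $\bar p_\theta(x)=e^{-(x-\theta)^2/2}$ and $f(x)=x$, DLE is the sample mean. It is efficient when $S=\mathbb R$ and inconsistent when $S=(0,\infty)$.

## 3 Stein Density Ratio Estimation on an Unknown Support

**Notations.** $|A|$ is the volume of a set $A$. Cubes are axis-parallel, and $B(x,r)$ is the closed cube with center $x$ and side $2r$.

### 3.1 Stein Features from Cells

Let $\mathcal A$ be a finite family of disjoint bounded Borel sets, called *cells*, with union $W$. Define
$$\mathcal G(\mathcal A)=\Big\{g=\sum_{A\in\mathcal A}\delta_A1_A:\ \int g=0\Big\}.$$
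Our features are $g/\bar p_\theta$ for $g\in\mathcal G(\mathcal A)$. They are Stein features for the first-order operator $T'_\theta f=\operatorname{div}(\bar p_\theta f)/\bar p_\theta$ recalled in [1]: take $f=F/\bar p_\theta$, where $\operatorname{div}F=g$ weakly. Their mean under $Q$ is explicit.

**Proposition 1 (Stein's identity under truncation).** For $g\in\mathcal G(\mathcal A)$,
$$Q[g/\bar p_{\theta^*}]=-Z^{-1}\int_{W\setminus S}g .$$

*Proof.* The left side is $Z^{-1}\int_Sg$, and $\int g=0$. ∎

With the convention $\log y=-\infty$ for $y\le0$, the DLE objective is
$$L_{\mathcal A}(\theta)=\sup_{g\in\mathcal G(\mathcal A)}P_n\log\big(1+g/\bar p_\theta\big).\tag{2}$$
The inner problem is concave and separates over cells apart from one linear constraint. It evaluates $\bar p_\theta$ only at the observations. The function $L_{\mathcal A}$ is lower semicontinuous when $\bar p_\theta$ is continuous in $\theta$, so it has a minimizer on a compact $\Theta$.

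Proposition 1 shows that the two ways of misjudging $S$ have different costs. Including points outside $S$ creates bias, so $|W\setminus S|$ should be $o(n^{-1/2})$. Omitting points of $S$ only wastes data, so $W$ may fill $S$ arbitrarily slowly.

### 3.2 Cores and Hidden Volume

Among random points of density $t$, a region expected to hold $2^{jd}$ of them has chance gaps of volume of order $j/t$. A much larger gap is evidence of a hole in the support. This suggests the following definition.

For $F\subset\mathbb R^d$ and $t\ge3$, let $\operatorname{core}_t(F)$ be the set of $x\in B(0,\log t)$ such that, for every integer $j\ge1$,
$$\text{every open cube of volume } j/t \text{ contained in } B\big(x,\min\{2^jt^{-1/d},\,1/\log t\}\big)\text{ meets }F.\tag{3}$$
The core is a Borel set and increases with $F$. For finite $F$ it is a finite union of boxes, so its volume can be computed exactly. The **hidden volume** of $S$ is
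$$h_S(t)=|\operatorname{core}_t(S)\setminus S| .$$
For a positive nonincreasing function $\eta$, let $\mathcal S(\eta)$ be the class of nonempty open sets with $h_S(t)=O(\eta(t))$ as $t\to\infty$. The implied constant may depend on $S$.

A *perforated cube* is an open set obtained from an open cube by removing a null set and finitely or countably many disjoint closed cubes, the *holes*.

**Proposition 2.**

(a) $h_S(t)=0$ for all large $t$ if the open set $S$ is convex, or semialgebraic, or bounded and locally the subgraph of a Hölder function after a rotation.

(b) A perforated cube with hole volumes $a_1\ge a_2\ge\cdots$ satisfies $h_S(t)\le\sum_{i:\,a_i<1/t}a_i$ for all large $t$.

The proof is in Appendix A.1. Part (a) includes $S=\mathbb R^d$ and allows every positive Hölder exponent.

### 3.3 Choosing the Cells

Suppose $\eta(t)=o(t^{-1/2})$. For large $n$, set
$$\kappa_n=\sup_{t\ge\sqrt n}\sqrt t\,\eta(t),\qquad \lambda=\log\min\{n,1/\kappa_n\}.$$
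Then $\lambda\to\infty$. Choose $b_n\to\infty$ with $b_n\le\lambda/2$, slowly enough that $\log\bar p_\theta$ and its first two $\theta$-derivatives are $O(\log\lambda)$ on $B(0,b_n)\times\Theta$. This is possible under Assumption 1 below and uses only the known model and $\eta$.

1. Set aside a pilot sample of $m=\lceil n/\lambda\rceil$ observations. Let $\hat S$ be its core at $t=n/\lambda^2$.
2. Take the half-open cubes $U\subset B(0,b_n)$ of the grid with mesh $1/\lambda$. Let $\mathcal A$ consist of the sets $U\cap\hat S$ with $|U\cap\hat S|\ge|U|/2$.
3. Form $L=L_{\mathcal A}$ from the other $n-m$ observations, and let $\hat\theta$ minimize $L$ over $\Theta$.

For all supports in Proposition 2(a), one can use $\eta(t)=1/t$, which gives $\lambda=\frac14\log n$.

## 4 Model Inference via Discriminative Likelihood Estimation

### 4.1 Consistency and Fisher Efficiency

**Assumption 1.** $\Theta$ is compact and convex. The function $\log\bar p_\theta(x)$ is twice differentiable in $\theta$ on a neighborhood of $\Theta$. It and these two derivatives are jointly continuous in $(x,\theta)$.

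**Assumption 2.** $\theta^*$ is interior to $\Theta$, and $I$ is finite and nonsingular. For $\theta\ne\theta^*$, the ratio $\bar p_\theta/\bar p_{\theta^*}$ is not constant on $S$.

These are ordinary smoothness and identifiability conditions on the model. Neither involves the features or the Hessian of the objective.

**Theorem 1 (Fisher efficiency).** Let $\eta(t)=o(t^{-1/2})$ and let Assumption 1 hold. The estimator of Section 3.3 is efficient at every $(\theta^*,S)$ that satisfies Assumption 2 and has $S\in\mathcal S(\eta)$. Moreover,
$$\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,I^{-1}),\qquad 2n\{L(\theta^*)-L(\hat\theta)\}\rightsquigarrow\chi^2_k .$$

Appendix A.3 gives the proof. The second limit yields confidence regions without estimating $I$. For $S=\mathbb R^d$, the theorem supplies a systematic choice of features that replaces the span condition of [1].

**Example 2.** Let $\bar p_\theta(x)=\exp\{\theta^\top\psi(x)\}$, where $\psi$ is a fixed ReLU network, and let $S$ be an unknown bounded convex open set. Let $\theta^*$ be interior to a compact convex $\Theta$. Theorem 1 applies whenever $1,\psi_1,\dots,\psi_k$ are linearly independent on $S$.

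### 4.2 Sharpness of the Support Condition

If Assumption 2 holds for some support, it holds for every sufficiently large open cube centered at the origin (Lemma 1 in the Appendix). The next theorem therefore applies to every model covered by Theorem 1.

**Theorem 2 (Converse).** Let Assumptions 1 and 2 hold for $\theta^*$ and an open cube $S_0$, and suppose $\limsup_{t\to\infty}\sqrt t\,\eta(t)>0$. Consider any estimator that is efficient at $(\theta^*,S')$ whenever $S'$ is $S_0$ with finitely many holes and satisfies Assumption 2.

Then there is a perforated cube $S\in\mathcal S(\eta)$ satisfying Assumption 2 at which, along a subsequence, $R_n$ converges in probability to a nonzero constant. This set has $|\partial S|=0$ and hole volumes $a_i=o(i^{-2})$. If $d\ge2$, it has finite perimeter.

The proof is in Appendix A.4. In the next statement, "efficient on a class" means efficient at every pair $(\theta^*,S)$ that satisfies Assumption 2 and has $S$ in the class.

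**Corollary 1 (Threshold).** Let Assumption 1 hold, and let Assumption 2 hold for at least one pair.

(a) An estimator efficient on $\mathcal S(\eta)$ exists if and only if $\eta(t)=o(t^{-1/2})$.

(b) An estimator efficient on the perforated cubes with $a_i=O(i^{-\beta})$ exists if and only if $\beta>2$.

*Proof.* Both classes contain all cubes with finitely many holes, so necessity follows from Theorem 2. Sufficiency in (a) is Theorem 1. For (b) with $\beta>2$, Proposition 2(b) gives $h_S(t)\le\sum_i\min\{Ci^{-\beta},1/t\}=O(t^{-1+1/\beta})$, and $1-1/\beta>1/2$. ∎

The set in Theorem 2 itself has $h_S(t)=o(t^{-1/2})$, by Proposition 2(b). Thus no single estimator serves all admissible $\eta$, and the dependence on $\eta$ in Section 3.3 cannot be removed.

### 4.3 Near Efficiency without a Rate Condition

The obstruction in Theorem 2 concerns exact efficiency only.

**Theorem 3.** Let Assumption 1 hold and fix $\varepsilon>0$. There is a DLE with data-driven cells such that, at every $(\theta^*,S)$ satisfying Assumption 2 and $|\partial S|=0$, it is $\sqrt n$-consistent and
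$$\limsup_{n\to\infty}\ \mathbb P\big(|I^{1/2}R_n|\ge\varepsilon\big)\le\varepsilon .$$

Appendix A.5 contains the construction and proof. The estimator refines a dyadic grid until its features capture nearly all of the estimated information. By Theorem 2, no estimator achieves $R_n\to0$ on this whole class.

## 5 Related Works

**Efficient estimation of unnormalized models.** The min–max objective and the projection formula for its variance come from [1]. Uehara et al. [4] attain efficiency by plugging in a kernel density estimate. They require Hölder smoothness of an order that grows with $d$, which excludes a jump across an unknown boundary. Ebner et al. [5] construct efficient Stein estimators for univariate families. Nagai and Yano [6] and Kume and Walker [7] improve on score matching by enlarging the set of test functions.

**Truncated models.** The methods of [8, 9] use a known domain, and [10] uses additional samples from its boundary. Limit distributions with an unknown domain are available for discrete intervals and boxes [11] and for a normal law on an interval [12]. For general unknown sets, the closest works are those of Kontonis et al. [13] and Lee et al. [14]. They give sample and time bounds in growing dimension, which we do not, but they do not establish the Cramér–Rao variance. Daskalakis et al. [15] showed that estimation is impossible when the unknown set is unrestricted.

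**Borrowed techniques.** Proposition 1 is a form of the Gelfand–Dey identity [16], used with piecewise constant weights in [17]. Reciprocal density weights also appear in [18]. DLE is an empirical likelihood estimator [19], and our quadratic expansion follows the usual argument for a growing number of moments [20]. A small pilot sample is a classical device in adaptive estimation [21]. Inner set estimates were combined with sample splitting for volume estimation in [22]. Our converse uses random supports, as in [15], the standard second-moment method, and a diagonal construction in the spirit of Ritov and Bickel [23].

## 6 Conclusion and Discussion

Ignorance of both the normalization term and the support has no first-order cost on $\mathcal S(\eta)$ exactly when $\eta(t)=o(t^{-1/2})$, and DLE attains the bound throughout this range.

The results are pointwise and asymptotic, with $d$ and $k$ fixed. The number of cells is exponential in $d$, and the tuning was chosen for the proofs and has not been tested numerically. Our features use values of $\bar p_\theta$, whereas those of [1] use $\nabla_x\log\bar p_\theta$. Finite-sample guarantees in high dimension remain to be studied.

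## Appendix A: Proofs

Constants $c,C$ may depend on the model, $\theta^*$, $S$ and $\eta$, but not on $n$. Bounds are asserted for large $n$.

### A.1 Proof of Proposition 2

(a) It suffices to find $N$ with the following property: for small $r$ and almost every $x\in B(0,1/r)\setminus S$, the cube $B(x,r)$ contains an open cube of side $r^N$ that misses $S$. Indeed, take $r=1/\log t$ and $j=\lceil\log_2t\rceil$. For large $t$ the radius in (3) is $r$ and $j/t\le r^{Nd}$, so (3) fails at $x$.

If $S$ is convex, a half-space through $x$ misses $S$. It contains a coordinate orthant with apex $x$.

If $S$ is a bounded $\alpha$-Hölder domain, cover its boundary by finitely many charts. For $x\notin S$ near the boundary, the ball of radius $cr^{1/\alpha}$ centered $r/2$ above $x$ in a chart misses $S$. For the other $x\notin S$, all of $B(x,r)$ misses $S$.

If $S$ is semialgebraic, then $|\partial S|=0$. Put $E=\mathbb R^d\setminus\bar S$. Let $\ell(r)$ be the supremum of the $\ell\le r$ such that $B(x,r)\cap E$ contains an open cube of side $\ell$ for every $x\in\bar E\cap B(0,1/r)$. This compact set is covered by finitely many cubes $B(x_i,r/2)$ with $x_i\in E$, so $\ell(r)>0$. By the Tarski–Seidenberg theorem, $\ell$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity [25, §2.6]. Applied to $y\mapsto1/\ell(1/y)$, this gives $\ell(r)>r^N$ for some $N$ and all small $r$.

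(b) Points outside the ambient cube are excluded from the core as in the convex case. A point $x$ in a hole of volume at least $1/t$ lies in a closed subcube of that hole with volume $1/t$. This subcube is contained in $B(x,t^{-1/d})$, so (3) fails with $j=1$ for large $t$. ∎

### A.2 Three Lemmas

Since $\mathcal G(\mathcal A)$ is a linear space, multiplying $\bar p_\theta$ by a positive function of $\theta$ does not change (2). For the analysis we use
$$p_\theta=Z^{-1}\bar p_\theta\exp\{-(\theta-\theta^*)^\top Q\nabla_\theta\log\bar p_{\theta^*}\},\qquad p=p_{\theta^*},\qquad w_\theta=p/p_\theta .$$
Then $p=q$ on $S$, $w_{\theta^*}=1$ and $\nabla_\theta w_{\theta^*}=-s$. With $\mathcal V=\{g/p:g\in\mathcal G(\mathcal A)\}$,
$$L_{\mathcal A}(\theta)=\sup_{v\in\mathcal V}P_n\log(1+vw_\theta).$$
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$. Let $\Pi$ project onto $\mathcal V$, coordinatewise for vectors, and put $J=Q[(\Pi s)(\Pi s)^\top]$. Assumptions 1 and 2 are in force.

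**Lemma 1 (Identification).** There are a finite set $K\subset S$ and constants $c,\rho>0$, with $B(z,\rho)\subset S$ for $z\in K$, such that each $\theta\in\Theta$ admits $z,z'\in K$ with
$$w_\theta(x)-w_\theta(x')\ge c|\theta-\theta^*|\qquad\text{for all }x\in B(z,\rho),\ x'\in B(z',\rho).$$
Moreover, Assumption 2 holds for every bounded open support containing $K$.

*Proof.* Consider the compact set of pairs $(\theta,e)$ with $\theta\in\Theta$, $|e|=1$ and $\theta-\theta^*=|\theta-\theta^*|e$. The function
$$F_{\theta,e}(x)=\int_0^1e^\top\nabla_\theta w_{\theta^*+y(\theta-\theta^*)}(x)\,dy$$
is jointly continuous. It equals $(w_\theta-1)/|\theta-\theta^*|$ if $\theta\ne\theta^*$, and $-e^\top s$ otherwise. By Assumption 2 it is never constant on $S$.

A strict inequality $F_{\theta,e}(z)>F_{\theta,e}(z')$ persists near $(\theta,e)$. Compactness therefore gives a finite $K$ and $c>0$ with $\max_KF_{\theta,e}-\min_KF_{\theta,e}\ge2c$ for all pairs. Uniform continuity gives $\rho$. The last claim holds because the continuous functions $w_\theta$, for $\theta\ne\theta^*$, and $e^\top s$ are already nonconstant on $K$. ∎

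Write $\Lambda$ for a fixed power of $\log n$, which may change between occurrences. Consider nonrandom families $\mathcal A=\mathcal A_n$ satisfying the following condition.

**(D)** There are at most $\Lambda$ cells, each with $|A\cap S|\ge1/\Lambda$. On $W\times\Theta$, the functions $p_\theta$, $1/p_\theta$ and the first two $\theta$-derivatives of $\log p_\theta$ are bounded by $\Lambda$. Finally, $|W\setminus S|\le\Lambda n^{-1/2}$.

**Lemma 2 (Shape of the objective).** Under (D), the following hold for $L=L_{\mathcal A}$ with probability tending to one. All bounds are uniform over families that satisfy (D) with given constants.

(a) $L(\theta^*)\le\Lambda/n$ and, uniformly in $|\tau|\le2n^{-2/5}$,
$$L(\theta^*+\tau)-L(\theta^*)=-\tau^\top P_n\Pi s+\tfrac12\tau^\top J\tau+O(\Lambda n^{-9/8}).\tag{4}$$

(b) If the eigenvalues of $J$ are bounded away from zero, every minimizer $\hat\theta$ of $L$ within $2n^{-2/5}$ of $\theta^*$ satisfies $\hat\theta-\theta^*=J^{-1}P_n\Pi s+o(n^{-1/2})$.

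(c) If each $B(z,\rho)$, $z\in K$, contains a cell, then $L(\theta)\ge n^{-4/5}/\Lambda$ whenever $|\theta-\theta^*|\ge n^{-2/5}$.

*Proof.* On $W$, the function $w_\theta$ is $\Lambda$-Lipschitz in $\theta$. Apply Hoeffding's inequality with a union bound over the cells and a $1/n$-net of $\Theta$. With probability tending to one,
$$|(P_n-Q)f|\le\Lambda n^{-1/2}\quad\text{for all }f\in\{1_Aw_\theta/p,\ 1_As/p,\ 1_A/p^2:\ A\in\mathcal A,\ \theta\in\Theta\}.\tag{5}$$
We work on this event.

(a) For $v=\sum_A\delta_A1_A/p\in\mathcal V$,
$$\|v\|^2=\sum_A\delta_A^2\int_{A\cap S}\frac1p .\tag{6}$$
Hence $\sum_A|\delta_A|+\sup|v|\le\Lambda\|v\|$. By (5) and Proposition 1, $|P_nv|\le\Lambda n^{-1/2}\|v\|$. So there is $\xi\in\mathcal V$ with $P_nv=\langle\xi,v\rangle$ on $\mathcal V$ and $\|\xi\|\le\Lambda n^{-1/2}$.

Put $r=n^{-3/8}$, $\theta=\theta^*+\tau$ and $\zeta=\xi-\tau^\top\Pi s$. Then $\|\zeta\|=o(r)$. On $W$ we have $w_\theta=1-\tau^\top s+O(\Lambda|\tau|^2)$. For $\|v\|\le r$, (5) thus gives
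$$P_n(vw_\theta)=\langle\zeta,v\rangle+O(\Lambda r^3),\qquad P_n[(vw_\theta)^2]=\|v\|^2+O(\Lambda r^3).$$
Since $\sup|vw_\theta|\le\Lambda r$, expanding the logarithm yields
$$P_n\log(1+vw_\theta)=\langle\zeta,v\rangle-\tfrac12\|v\|^2+O(\Lambda r^3).$$
The left side is concave in $v$, vanishes at $0$, and is negative on the sphere $\|v\|=r$. Its supremum over $\mathcal V$ is therefore attained inside that sphere, and
$$L(\theta)=\tfrac12\|\zeta\|^2+O(\Lambda r^3).$$
Expanding the square and using $\langle\xi,\Pi s\rangle=P_n\Pi s$ proves (a).

(b) Let $\hat\tau=\hat\theta-\theta^*$ and $\tilde\tau=J^{-1}P_n\Pi s=O(\Lambda n^{-1/2})$. The point $\theta^*+\tilde\tau$ lies in $\Theta$. By (4),
$$0\ge L(\hat\theta)-L(\theta^*+\tilde\tau)=\tfrac12(\hat\tau-\tilde\tau)^\top J(\hat\tau-\tilde\tau)+o(1/n).$$

(c) Put $\tau=\theta-\theta^*$. Take $z,z'$ from Lemma 1 and cells $A\subset B(z,\rho)$, $A'\subset B(z',\rho)$. Let $g=1_A/|A|-1_{A'}/|A'|$ and $y=g/p_\theta$. Then $Qy=\int gw_\theta\ge c|\tau|$, and (5) gives $P_ny\ge c|\tau|/2$.

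Let $M=\sup|y|$, so that $c|\tau|\le M\le\Lambda$. With $\sigma=c|\tau|/(4M^2)$ we have $|\sigma y|\le1/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/4$,
$$L(\theta)\ge\sigma c|\tau|/2-\sigma^2M^2=\frac{c^2|\tau|^2}{16M^2}.\qquad∎$$

**Lemma 3 (Completeness of the features).** Consider a sequence of possibly random families whose cell diameters tend uniformly to zero. Suppose $|D\setminus W|\to0$ in probability for each compact $D\subset S$. Then $\|\Pi s-s\|\to0$ and $J\to I$ in probability. With probability tending to one, each $B(z,\rho)$, $z\in K$, contains a cell.

*Proof.* All limits are in probability. The last claim holds because $W$ meets each $B(z,\rho/2)$ with probability tending to one.

For $\phi\in C_c(S)$, let $g_\phi$ equal the Lebesgue average of $p\phi$ on each cell, and zero off $W$. These functions are uniformly bounded and eventually supported in one compact subset of $S$. Uniform continuity and the hypothesis on $W$ give
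$$\|g_\phi/p-\phi\|\to0,\qquad \int g_\phi=\int_Wp\phi\to Q\phi .$$
Fix $\phi_0\in C_c(S)$ with $Q\phi_0=1$. The function $g=g_\phi-\big(\int g_\phi/\int g_{\phi_0}\big)g_{\phi_0}$ belongs to $\mathcal G(\mathcal A)$, and $g/p\to\phi-(Q\phi)\phi_0$ in $L^2(Q)$. Since $S$ is open, these limits are dense among the mean-zero functions in $L^2(Q)$. Each coordinate of $s$ is such a function. ∎

### A.3 Proof of Theorem 1

**Step 1: little of the cells lies outside $S$.** The pilot sample lies in $S$, so $\hat S\subset\operatorname{core}_t(S)$. Since $t=n/\lambda^2\ge\sqrt n$ and $\kappa_n\le e^{-\lambda}$,
$$|W\setminus S|\le h_S(t)\le C\kappa_nt^{-1/2}\le C\lambda e^{-\lambda}n^{-1/2}.\tag{7}$$
Each cell therefore has $|A\cap S|\ge\lambda^{-d}/4$. There are at most $\lambda^{2d}$ cells, and the choice of $b_n$ bounds the functions in (D) by $\lambda^C$. As $\lambda\le\log n$, condition (D) holds for almost every pilot sample, with the same constants.

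By (6), $\sup|g|\le\lambda^C\|g/p\|$ on $\mathcal G(\mathcal A)$. Apply this to the coordinates of $\Pi s$. Proposition 1 and (7) give
$$\sqrt n\,|Q\Pi s|\le\lambda^Ce^{-\lambda}\to0.\tag{8}$$

**Step 2: the cells fill $S$.** Fix a compact $D\subset S$ and a compact neighborhood $D'\subset S$ of it. On $D'$ we have $q\ge c_0>0$. For large $n$, $D\subset B(0,\log t)$ and $B(x,1/\log t)\subset D'$ for all $x\in D$.

If $x\in D\setminus\hat S$, then for some $j$ an open cube as in (3) contains no pilot point. That cube contains a cube of the fixed grid with mesh $(j/t)^{1/d}/3$. At most $6^d2^{jd}$ such grid cubes lie in the neighborhood of $x$ specified by (3). Each has probability at least $c_03^{-d}j/t$. Since $m/t\ge\lambda$,
$$\sup_{x\in D}\mathbb P(x\notin\hat S)\le6^d\sum_{j\ge1}\big(2^de^{-c_03^{-d}\lambda}\big)^j\to0 .$$
Thus $\mathbb E|D\setminus\hat S|\to0$ for every compact $D\subset S$.

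A discarded grid cube $U$ has $|U|\le2|U\setminus\hat S|$. Hence $|D\setminus W|\le2|D'\setminus\hat S|\to0$ in probability, and Lemma 3 applies.

**Step 3: expansion of the estimator.** Condition on the pilot sample. Let $P'$ be the mean over the remaining $n'=n-m\sim n$ observations, and apply Lemma 2 with sample size $n'$. With probability tending to one, parts (a) and (c) place every minimizer within $n'^{-2/5}$ of $\theta^*$. Part (b) then gives
$$\hat\theta-\theta^*=J^{-1}P'\Pi s+o_p(n^{-1/2}).$$
Since $Qs=0$,
$$P'\Pi s-P's=(P'-Q)(\Pi s-s)+Q\Pi s .$$
The first term has conditional second moment at most $\|\Pi s-s\|^2/n'$, so it is $o_p(n^{-1/2})$ by Lemma 3. The second is $o(n^{-1/2})$ by (8). Also $P's-P_ns=o_p(n^{-1/2})$ because $m/n\to0$, and $J\to I$. This proves (1).

Finally, (4) gives $2n\{L(\theta^*)-L(\hat\theta)\}=n(P_ns)^\top I^{-1}P_ns+o_p(1)$. Both stated limits follow from the central limit theorem. ∎

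### A.4 Proof of Theorem 2

Since $\eta$ is nonincreasing, there is $c_1>0$ such that $\mathcal N=\{n\in\mathbb N:\eta(n)\ge c_1n^{-1/2}\}$ is infinite. Write $Q_S,s_S,I_S,Z_S$ for the quantities attached to $(\theta^*,S)$, and use the subscript $j$ when $S=S_j$. All these scores are defined on $\mathbb R^d$ and differ by constant vectors.

Take $K$ from Lemma 1 for $S_0$. Choose $x_0\in S_0\setminus K$ with $s_0(x_0)\ne0$. Choose a closed cube $D\subset S_0\setminus K$ centered at $x_0$, so small that $s_S(x_0)\ne0$ for all open $S$ with $S_0\setminus D\subset S\subset S_0$. Every such $S$ satisfies Assumption 2. Fix disjoint closed cubes $D_1,D_2,\ldots\subset D\setminus\{x_0\}$ converging to $x_0$.

**Step 1: one generation of holes.** Suppose $S_{j-1}$ is $S_0$ with finitely many holes, all in $D_1\cup\dots\cup D_{j-1}$. Put $Q=Q_{j-1}$ and $\alpha_j=2^{-jd}$. As $n\to\infty$ with $j$ fixed, choose $d$-th powers of integers
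$$N\sim\alpha_j\sqrt n,\qquad M\sim2^{-d}|D_j|\sqrt n .$$
Cut $D_j$ into $N$ congruent cubic blocks, and each block into $M$ congruent cubes. Pick one cube uniformly and independently in each block. Let $T$ be the union of the closed cubes concentric with these and of half their side. Each hole has volume
$$a=\frac{2^{-d}|D_j|}{NM}\sim\frac1{\alpha_jn},\qquad\text{and}\qquad|T|=Na\sim n^{-1/2}.$$

Let $Y$ be the density of the mixture $\mathbb E_T[Q(\cdot\mid T^c)^n]$ with respect to $Q^n$. Let $T'$ be an independent copy of $T$, and let $\bar q$ bound the density of $Q$. For large $n$ we have $Q(T),Q(T')\le1/2$, so
$$\begin{aligned}
\mathbb E_{Q^n}Y^2&=\mathbb E\Big(1+\frac{Q(T\cap T')-Q(T)Q(T')}{(1-Q(T))(1-Q(T'))}\Big)^n\\
&\le\mathbb E\,e^{4n\bar q|T\cap T'|}\le\exp\Big(\frac NM\,e^{4n\bar qa}\Big).
\end{aligned}$$
The last step uses that $|T\cap T'|/a$ is binomial with parameters $N$ and $1/M$. The right side is bounded in $n$.

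Consider the event
$$E_{n,j}=\big\{|\sqrt n(\hat\theta-\theta^*)-I_{j-1}^{-1}\sqrt n\,P_ns_{j-1}|>1/j\big\}.$$
Efficiency at $S_{j-1}$ gives $Q^n(E_{n,j})\to0$. By Cauchy–Schwarz, its probability under the mixture also tends to zero. We can therefore choose $n_j\in\mathcal N$ and a realization $T_j$ such that $S_j=S_{j-1}\setminus T_j$ satisfies
$$Q_j^{n_j}(E_{n_j,j})\le1/j.\tag{9}$$
Write $N_j$ and $a^{(j)}$ for the resulting values of $N$ and $a$. We take $n_j$ large enough that also:

- $\big|\sqrt{n_j}\,|T_j|-1\big|\le1/j$;
- $N_j$ and $a^{(j)}$ are within a factor 2 of $\alpha_j\sqrt{n_j}$ and $1/(\alpha_jn_j)$, respectively;
- $n_j\ge2$ and, for $j\ge2$, $n_j\ge n_{j-1}^4$, $N_j\ge2N_{j-1}$ and $a^{(j)}<a^{(j-1)}$.

**Step 2: the limiting support.** Let $S=S_0\setminus(\{x_0\}\cup\bigcup_jT_j)$. It is open and its boundary is null. For large $t$, let $j(t)$ be the first index with $n_j>t$. Since $a^{(j)}\ge1/n_j$, Proposition 2(b) gives
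$$h_S(t)\le\sum_{j\ge j(t)}|T_j|\le Cn_{j(t)}^{-1/2}\le C\eta(n_{j(t)})\le C\eta(t).$$
So $S\in\mathcal S(\eta)$.

A hole of generation $j$ has rank $i\le2N_j$ by volume, so $i^2a_i\le C\alpha_j\to0$. For $d\ge2$, the surface area of $T_j$ is
$$2d\,|T_j|\,(a^{(j)})^{-1/d}\le Cn_j^{1/d-1/2}\alpha_j^{1/d}\le C2^{-j},$$
which is summable.

**Step 3: the bias.** We have $Q_S=Q_j(\cdot\mid S)$ and $Q_j(S^c)\le Cn_{j+1}^{-1/2}\le Cn_j^{-2}$. The total variation distance between $Q_S^{n_j}$ and $Q_j^{n_j}$ is thus at most $C/n_j$. Also $s_{j-1}=s_S+Q_Ss_{j-1}$. By (9), under $Q_S$,
$$\sqrt{n_j}(\hat\theta-\theta^*)=I_{j-1}^{-1}\sqrt{n_j}\,\big(P_{n_j}s_S+Q_Ss_{j-1}\big)+o_p(1).$$
By dominated convergence, $I_{j-1}\to I_S$ and $s_{j-1}\to s_S$ uniformly. The set $S_{j-1}\setminus S$ shrinks to $x_0$ and has volume $(1+o(1))n_j^{-1/2}$. Since $\int_{S_{j-1}}s_{j-1}\bar p_{\theta^*}=0$,
$$\sqrt{n_j}\,Q_Ss_{j-1}=-\frac{\sqrt{n_j}}{Z_S}\int_{S_{j-1}\setminus S}s_{j-1}\bar p_{\theta^*}\ \to\ -\frac{\bar p_{\theta^*}(x_0)}{Z_S}\,s_S(x_0).$$
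Therefore $R_{n_j}\to-Z_S^{-1}\bar p_{\theta^*}(x_0)\,I_S^{-1}s_S(x_0)\ne0$ in probability. ∎

### A.5 Proof of Theorem 3

**Construction.** Put $\gamma=\varepsilon^3/k$ and $l=\lfloor(\log_2n)/(2d)\rfloor$. For $1\le j\le l$, consider the half-open dyadic cubes of side $2^{-j}$ in $B(0,j)$. Let $\hat{\mathcal A}_j$ consist of those in which every dyadic subcube of side $2^{-l}$ contains an observation. Let $\hat\theta_j$ minimize $L_j=L_{\hat{\mathcal A}_j}$, computed from the whole sample.

Let $y_\theta$ be the vector of features $g/\bar p_\theta$, as $g$ runs over a basis of $\mathcal G(\hat{\mathcal A}_j)$. With $u_\theta=\nabla_\theta\log\bar p_\theta$, set
$$\hat J_j(\theta)=P_n[u_\theta y_\theta^\top]\,P_n[y_\theta y_\theta^\top]^{-1}P_n[y_\theta u_\theta^\top].$$
The inverse exists because every cell is occupied. Set $\hat J_j=0$ if the basis is empty. Let $\hat I(\theta)$ be the sample covariance of $1_{B(0,b_n)}u_\theta$, with $b_n$ chosen as in Section 3.3 for $\lambda=\log n$.

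Accept level $j$ if both of the following hold:

(i) the set $\{\theta:L_j(\theta)\le n^{-9/10}\}$ is nonempty and has diameter at most $2n^{-2/5}$;

(ii) $(1+\gamma)\hat J_j(\hat\theta_j)\succeq\hat I(\hat\theta_j)$.

Output $\hat\theta=\hat\theta_{\hat\jmath}$, where $\hat\jmath$ is the smallest accepted level. If there is none, output any point of $\Theta$.

**Step 1: fixed levels.** Let $\mathcal A_j$ consist of the level-$j$ cubes in $B(0,j)$ with $|A\setminus S|=0$. Fix $j$. These cubes have $O(\sqrt n)$ subcubes of side $2^{-l}$, each empty with probability at most $e^{-c\sqrt n}$. Since $|\partial S|=0$, every other level-$j$ cube in $B(0,j)$ contains a nonempty open set outside $S$, and so eventually has an empty subcube. Hence $\mathbb P(\hat{\mathcal A}_j=\mathcal A_j)\to1$.

Each fixed family $\mathcal A_j$ satisfies (D). Write $\Pi_j$ and $J_j$ for its projection and information matrix. The feature spaces are nested, so Lemma 3 gives $J_j\uparrow I$.

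By Proposition 1, the features of $\mathcal A_j$ have mean zero at $\theta^*$. The law of large numbers and Assumption 1 then give $\hat J_j(\theta)\to J_j$ in probability, uniformly in $|\theta-\theta^*|\le2n^{-2/5}$. Likewise $\hat I(\theta)\to I$ on this range, because $b_n\to\infty$ and $|u_\theta-u_{\theta^*}|\le\Lambda n^{-2/5}$ on $B(0,b_n)$.

**Step 2: the selected level.** Let $j_0$ be the first index with $(1+\gamma)J_j\succeq I$. Choose $j_1\ge j_0$ such that $(1+\gamma)J_{j_1}\succ I$ and each $B(z,\rho)$ contains a cell of $\mathcal A_{j_1}$.

The following statements hold with probability tending to one. By Lemma 2(a), the set in (i) contains $\theta^*$ for every $j\le j_1$. Any such level that passes (i) therefore has $|\hat\theta_j-\theta^*|\le2n^{-2/5}$. By Step 1, no level $j<j_0$ passes both tests. Level $j_1$ passes (i) by Lemma 2(c), and hence passes (ii). Thus $j_0\le\hat\jmath\le j_1$.

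Put $\psi_j=J_j^{-1}\Pi_js$ and $\psi_\infty=I^{-1}s$, all of which have mean zero. Lemma 2(b) gives
$$\sqrt n(\hat\theta-\theta^*)=\sqrt n\,P_n\psi_{\hat\jmath}+o_p(1).$$
This proves $\sqrt n$-consistency, and shows that
$$|I^{1/2}R_n|\le\max_{j_0\le j\le j_1}\big|I^{1/2}\sqrt n\,P_n(\psi_j-\psi_\infty)\big|+o_p(1).$$

**Step 3: the maximum.** By nestedness, $Q[\psi_i\psi_j^\top]=J_j^{-1}$ for $j_0\le i\le j\le\infty$, where $J_\infty=I$. The vectors inside the maximum thus converge jointly to centered Gaussian vectors $G_j$ with
$$\mathbb E[G_iG_j^\top]=I^{1/2}(J_j^{-1}-I^{-1})I^{1/2}\qquad(i\le j).$$
Read from $j_1$ down to $j_0$, this sequence has independent increments. Since $J_{j_0}^{-1}\preceq(1+\gamma)I^{-1}$, we have $\mathbb E|G_{j_0}|^2\le k\gamma$. The portmanteau theorem and Kolmogorov's maximal inequality give
$$\limsup_n\mathbb P\big(|I^{1/2}R_n|\ge\varepsilon\big)\le\mathbb P\Big(\max_{j_0\le j\le j_1}|G_j|\ge\varepsilon\Big)\le\frac{k\gamma}{\varepsilon^2}=\varepsilon.\qquad∎$$
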